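\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\Ap}{A_{\mathrm p}}
\newcommand{\Ac}{A_{\mathrm c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\Delta t}
\newcommand{\ebf}{e^{\mathrm{bf}}}
\newcommand{\ed}{e^{\mathrm d}}
\newcommand{\etam}{\eta^{\mathrm m}}
\newcommand{\etad}{\eta^{\mathrm d}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Adaptive Optimization of Instationary Heating Networks]
{Finite Termination of Adaptive Optimization for Instationary
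District Heating Networks with Flow Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
D\"anschel, Mehrmann, Roland, and Schmidt proved finite termination of a
model- and grid-adaptive optimization method for stationary district heating
networks and left the instationary case open. We prove finite termination in
that case, on meshed networks whose flows may stop and reverse arbitrarily
often. Our variant of the method uses an implicit upwind scheme, guaranteed
error estimators, and a budget for coarsening. We assume bounded pressures
and flows, bounded variation of the data and of the supply temperature, and a
solver that returns feasible points. No hypothesis on sensitivities, on the
ratio of the error estimators, or on the marking parameters is needed. For a
fixed network, an $L^1$ error of at most $\eps$ with respect to the exact
transport equations is certified after $O(\eps^{-1/2})$ iterations, and after
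$O(R+\log(1/\eps))$ iterations if the computed flows reverse at most $R$
times. The exponent $1/2$ is optimal: on a frictionless network with six
pipes, uniformly Lipschitz demands can force $\exp(c\,\eps^{-1/2})$ grid
cells. In the stationary regime, $O(\log(1/\eps))$ iterations suffice to
bound the exact error on every pipe, even if flows vanish.
\end{abstract}

\keywords{District heating networks, Adaptive methods, PDE-constrained
optimization, Flow reversal}
\subjclass[2020]{90C30, 90C35, 65M15, 35R02}

\maketitle

\section{Introduction}

The water in a district heating network can absorb surplus energy and deliver
it hours later. This makes such networks useful in energy systems with a large
share of wind and solar power. The storage effect comes from the travel time
of the water, so it is visible only in an instationary model. Optimizing such
a model means solving a nonconvex problem constrained by a transport equation
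on every pipe. In a meshed network, even the directions of transport are
unknown and change with time.

Instationary optimization on fixed grids is studied in~\cite{KMS} and
instationary simulation in~\cite{BES}. Global optimization based on stationary
models, including several periods coupled by a storage, is the subject
of~\cite{PRSU}. For gas networks, adaptive control of models and grids is
developed in~\cite{DDSLM,DKL} for transient flow and in~\cite{MSS} for
stationary optimization. The work closest to ours is by D\"anschel, Mehrmann,
Roland, and Schmidt~\cite{DMRS}; see also the recent account in~\cite{Meh}.
Their method solves a sequence of nonlinear programs (NLPs) and selects a
model and a grid for each pipe. Their Theorem~1 states finite termination in
the stationary regime. It assumes that discretization errors are much smaller
than model errors, that model switches change the dual variables by a bounded
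amount, that all NLPs are solved to local optimality, and that the parameters
satisfy two inequalities, one of which involves the number of pipes. The
error bounds hold to first order, and the proof treats the estimators of
unmarked pipes as unchanged by a new solve. The instationary case is named
there as future work, and we know of no termination theorem for it.

We prove such a theorem and dispense with these four hypotheses
(Theorem~\ref{thm:main}). The solver may return any feasible point of each
NLP. We need bounds on pressures and flows, a bound on the variation of the
supply temperature, and the conditions on the data in
Assumption~\ref{ass:data}. The output is within $\eps$, in integral norms, of
the exact solution of the most accurate model on the whole network. For a
fixed network, the number of iterations is
\[
  O\bigl(\min\{\eps^{-1/2},\,R+\log(1/\eps)\}\bigr),
\]
where $R$ bounds the number of flow reversals in the computed points. An
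example without friction shows that neither the exponent $1/2$ nor the linear
dependence on $R$ can be lowered (Theorem~\ref{thm:lower}). We also remove the
four hypotheses in the stationary regime (Theorem~\ref{thm:stat}). Our method
keeps the model catalog and the two nested loops of~\cite{DMRS}. It differs in
the discretization, in the estimators, in a threshold for marking, and in a
budget for coarsening. We make no claim about the unmodified algorithm.

The main difficulty is that each reversal at a junction can double the number
of temperature fronts, so the solutions have no uniform bound on their
variation. We therefore follow the water through only $K$ nodes. This leaves a
residual of order $K^{-2}$, while the variation that has to be resolved grows
at most exponentially in~$K$. Several of our tools are borrowed. The
truncation is a waveform relaxation~\cite{LRS}, Lemma~\ref{lem:sweeps} is
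guided by the random walk interpretation of upwind schemes~\cite{DL}, and
Lemma~\ref{lem:pipe} uses mollification in the manner of
Kuznetsov~\cite{Kuz}. Logarithmic estimates are familiar from transport by
rough vector fields in Euclidean space~\cite{CDL,SS}, as is mixing by baker's
maps~\cite{EZ}.

Section~\ref{sec:model} contains the model and Section~\ref{sec:error} the
error measures. In Section~\ref{sec:alg} we state the algorithm and prove that
it terminates. Section~\ref{sec:lower} gives the lower bound, and
Section~\ref{sec:concl} lists some open questions.

\section{Modeling}\label{sec:model}

The network is a connected directed graph $G=(V,A)$. Its arcs are the pipes
$\Ap$, the consumers $\Ac$, and one depot arc. We put $N=|\Ap|$. All
quantities are scaled to be dimensionless, and the time horizon is $[0,1]$.

\subsection{Pipes}

We use the incompressible equations of~\cite[Section~2.1]{DMRS} with constant
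density $\rho$ and retain the time derivatives. Pipe $a=(u,v)$ has length
$L_a$, diameter $D_a$, cross-section $A_a$, slope $h_a'$, and friction
coefficient $\lambda_a\ge0$. Its mass flow $q_a(t)$ and the nodal pressures
satisfy
\begin{equation}\label{eq:mom}
  \frac{L_a}{A_a}\,\dot q_a
  =p_u-p_v-\frac{\lambda_aL_a}{2D_a\rho A_a^2}|q_a|q_a-g\rho h_a'L_a ,
\end{equation}
where $g$ is the gravitational acceleration and $q_a(0)$ is given.

\subsubsection{Model Catalog}

We measure position in the pipe by mass, so that $0\le x\le m_a:=\rho A_aL_a$.
On model level $\ell\in\{1,2,3\}$, the internal energy density satisfies
\begin{equation}\label{eq:M}\tag{M$\ell$}
  \partial_te_a+q_a\,\partial_xe_a=f_a^\ell(e_a,q_a),
  \qquad e_a(0,\cdot)=e_a^{\mathrm{init}},
\end{equation}
where
\[
  f_a^3=0,\qquad
  f_a^2=-\frac{4k_W}{D_a}\bigl(T(e)-T_W\bigr),\qquad
  f_a^1=f_a^2+\frac{\lambda_a|q|^3}{2D_a\rho^2A_a^3}.
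\]
Here $k_W\ge0$ is the heat transfer coefficient, $T_W$ is the wall
temperature, and the temperature $T(e)$ is a quadratic polynomial. Level~1 is
the reference model. The stationary versions of these equations form the
catalog of~\cite{DMRS}.

The \emph{inlet} value $b_a(t)$ is prescribed at the upstream end, which is
$x=0$ if $q_a(t)>0$ and $x=m_a$ if $q_a(t)<0$. The value at the other end is
the \emph{outlet} $o_a(t)$. Both are irrelevant when $q_a(t)=0$.

\subsubsection{Exact Solution of the Energy Equation}

We only need exact solutions for piecewise constant flows. They are defined
along the characteristics $\dot x=q_a$. On each interval of constant flow, one
solves $\dot e=f_a^\ell(e,q_a)$. This is a Riccati equation with constant
coefficients and has a closed-form solution; cf.~\cite[Lemma~1]{DMRS}.

\subsubsection{Discretization}

Each pipe has a model level $\ell_a$ and a grid index $i_a\in\mathbb N_0$. It
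is divided into $n_a=2^{i_a}$ cells of width $\Delta x_a=m_a/n_a$. The common
time grid is $t_k=k\dt$, $k=0,\dots,M$, with $M=\max_an_a$ and $\dt=1/M$. In
particular,
\begin{equation}\label{eq:dt}
  \dt\le2^{-i_a}\quad\text{for all }a\in\Ap .
\end{equation}
A \emph{step function} is a function of time that is constant on each step
$(t_{k-1},t_k]$, and a superscript $k$ denotes its value there.

We apply the implicit Euler method to~\eqref{eq:mom} and the implicit upwind
scheme to~\eqref{eq:M}. Without the subscript $a$, the latter reads
\begin{equation}\label{eq:D}\tag{D$\ell$}
  \frac{e_j^k-e_j^{k-1}}{\dt}
  +(q^k)^+\frac{e_j^k-e_{j-1}^k}{\Delta x}
  +(q^k)^-\frac{e_j^k-e_{j+1}^k}{\Delta x}=f^\ell(e_j^k,q^k)
\end{equation}
for $j=1,\dots,n$, where $q^\pm=\max\{\pm q,0\}$. If $q^k>0$, then $e_0^k=b^k$
and $o^k=e_n^k$. If $q^k<0$, then $e_{n+1}^k=b^k$ and $o^k=e_1^k$. The values
$e_j^0$ are the cell averages of $e^{\mathrm{init}}$. We write $e(t_k)$ for
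the piecewise constant function with cell values $e_j^k$. As
in~\cite{KMS,DMRS}, the parts $q^\pm$ can be modeled by complementarity
constraints.

\subsection{Nodes}

We say that an arc \emph{feeds} its current downstream node and \emph{drains}
its current upstream node. Mass conservation is the condition
\begin{equation}\label{eq:mass}
  Q_u:=\sum_{a\text{ feeds }u}|q_a|=\sum_{a\text{ drains }u}|q_a|,
  \qquad u\in V.
\end{equation}
The nodal energy density $z_u$ results from perfect mixing:
\begin{equation}\label{eq:mix}
  Q_uz_u=\sum_{a\text{ feeds }u}|q_a|\,o_a,
  \qquad b_a=z_u\ \text{ if $a$ drains $u$}.
\end{equation}

\subsection{Depot and Consumers}

A consumer $a=(u,v)$ has a demand $P_a(t)$ and the constant outlet
$o_a=\ebf$. With $\bar P_a$ the step function of averages of $P_a$, we require
\begin{equation}\label{eq:cons}
  q_a\ge0,\qquad q_a(b_a-\ebf)=\rho\bar P_a,\qquad
  z_u\ge e_a^{\mathrm{ff}},\qquad p_v\le p_u .
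\end{equation}
The outlet of the depot $a=(u,v)$ is a control $o_a=\ed$. The pressure $p_u$
is fixed. The powers for pumping, waste incineration, and gas combustion enter
through
\begin{equation}\label{eq:depot}
\begin{gathered}
  q_a\ge0,\qquad \rho P_{\mathrm p}=q_a(p_v-p_u),\\
  \rho(P_{\mathrm w}+P_{\mathrm g})=q_a(\ed-b_a),\qquad
  \TV(\ed)\le C_{\mathrm d}.
\end{gathered}
\end{equation}
Here $\TV$ denotes total variation and $C_{\mathrm d}$ is given. Any ramp
limit on the supply temperature implies a bound of this kind.

\subsection{Bounds, Objective Function, and Model Summary}

\begin{assumption}\label{ass:data}
The data have the following properties.
\begin{enumerate}
\item Every undirected cycle of $G$ contains a pipe.
\item The functions $e_a^{\mathrm{init}}$ and $P_a$ have bounded variation.
\item There is an interval $I=[e^-,e^+]$ that contains $\ebf$ and all initial
energies, on which $T'>0$, and for which
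$f_a^\ell(e^-,q)\ge0\ge f_a^\ell(e^+,q)$ holds for all $a$, $\ell$, and
$|q|\le\bar q$. Here $\bar q$ is the flow bound in~\eqref{eq:bounds}.
\end{enumerate}
\end{assumption}

For the state equation of~\cite{DMRS}, nonnegative energies, and
$T_W\ge T(0)$, condition~(3) holds with $e^-=0$ and any sufficiently large
$e^+$. Assumption~\ref{ass:data} is in force from now on. We impose
\begin{equation}\label{eq:bounds}
  |q_a|\le\bar q,\qquad 0\le p_u\le\bar p,\qquad
  e_{a,j}^k,\ z_u,\ \ed\in I .
\end{equation}
Problem (NLP) consists of the discretized pipe equations and
of~\eqref{eq:mass}--\eqref{eq:bounds} on all time steps. The objective is the
operating cost. Neither its form nor any additional constraints, such as
tighter temperature or power bounds, affect the proofs.

The letters $C$ and $c$ denote positive constants that may change from line to
line. They depend only on the network, the physical parameters, the bounds,
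and upper bounds for the variations in Assumption~\ref{ass:data}. They do not
depend on the levels, the grids, the tolerance, or the feasible point.

By~\eqref{eq:bounds}, the right-hand side of~\eqref{eq:mom} is bounded. The
arcs outside $\Ap$ form a forest, so by~\eqref{eq:mass} their flows are fixed
linear combinations of the pipe flows. Every feasible point therefore
satisfies
\begin{equation}\label{eq:lip}
  |q_a^k-q_a^{k'}|\le C\,|t_k-t_{k'}|,\qquad a\in A,\quad 1\le k,k'\le M .
\end{equation}
For pipes, $k'=0$ is allowed as well. This estimate does not limit the number
of sign changes.

\section{Error Measures}\label{sec:error}

Throughout this section we fix a feasible point $y$ of (NLP), and with it the
step functions $q_a$ and~$\ed$.

\subsection{Notation}

We write $\|\cdot\|_1$ for the $L^1$ norm on a pipe. Functions of time are
weighted by the flow:
\[
  \|b\|_a=\int_0^1|q_a||b|\,dt,\qquad
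  \|z\|=\sum_{u\in V}\int_0^1Q_u|z_u|\,dt .
\]
If the inlets $b_a$ are induced by the nodal vector $z$,
then~\eqref{eq:mass} gives $\|z\|=\sum_{a\in A}\|b_a\|_a$. The distance of two
solutions $e,\tilde e$ on pipe $a$, exact or discrete, with outlets
$o,\tilde o$ is
\[
  \dist_a(e,\tilde e)=\max_{0\le k\le M}\|e(t_k)-\tilde e(t_k)\|_1
  +\|o-\tilde o\|_a .
\]
We start with the standard stability properties of a single pipe.

\begin{lemma}\label{lem:stab}
Consider initial and inlet data with values in $I$.
\begin{enumerate}
\item Both \eqref{eq:M} and \eqref{eq:D} have a unique solution with values in
$I$. The discrete solution is nondecreasing in the data. The absolute
difference of two discrete solutions is bounded by the solution of the linear
scheme \textup{(D3)} whose data are the absolute differences of the data.
\item For two solutions of \eqref{eq:M}, or two of \eqref{eq:D}, and for grid
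times $s\le t$,
\begin{equation}\label{eq:stab}
  \|(e-\tilde e)(t)\|_1+\int_s^t|q||o-\tilde o|
  \le\|(e-\tilde e)(s)\|_1+\int_s^t|q||b-\tilde b| .
\end{equation}
\item Let $e$ solve \eqref{eq:M} and let $\tilde e$ be any Lipschitz function
with values in $I$. Then \eqref{eq:stab} holds with the additional term
$\int_s^t\|\partial_t\tilde e+q\,\partial_x\tilde e-f^\ell(\tilde e,q)\|_1$ on
the right.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\kappa^k=|q^k|\dt/\Delta x$. By symmetry, let $q^k\ge0$. Then
\eqref{eq:D} reads
\[
  (1+\kappa^k)e_j^k-\dt\,f^\ell(e_j^k,q^k)=e_j^{k-1}+\kappa^ke_{j-1}^k .
\]
As a function of $e_j^k\in I$, the left-hand side has slope at least
$1+\kappa^k$. It is at most $(1+\kappa^k)e^-$ at $e^-$ and at least
$(1+\kappa^k)e^+$ at $e^+$. Thus we can solve uniquely and monotonically, cell
by cell. The absolute differences $w_j^k$ of two solutions satisfy
$(1+\kappa^k)w_j^k\le w_j^{k-1}+\kappa^kw_{j-1}^k$. Induction gives the
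comparison with (D3), and summation over $j$ and $k$ gives~\eqref{eq:stab}.

For~\eqref{eq:M}, the interval $I$ is invariant along characteristics. Since
$f^\ell$ is nonincreasing in $e$, the derivative of $|e-\tilde e|$ along a
characteristic is at most the absolute residual of $\tilde e$. Integration
over all characteristics proves the remaining claims.
\end{proof}

For a nodal vector $z$ of step functions with values in $I$, let $E_a[z]$ be
the discrete solution on pipe $a$, on its current level and grid, with the
inlet induced by $z$. Let $E_a^\ell[z]$ be the exact solution of~\eqref{eq:M}
with the same inlet. A \emph{sweep} $z\mapsto\cF(z)$ mixes the outlets of all
$E_a[z]$, together with $\ebf$ and $\ed$, according to~\eqref{eq:mix}. Where
$Q_u=0$, we set $\cF(z)_u=e^-$. Nodal values at such places are never used as
inlets. After resetting them to $e^-$, the nodal vector $z^*$ of $y$ is a
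fixed point of $\cF$. We define
\[
  z^{(0)}\equiv e^-,\qquad z^{(K+1)}=\cF(z^{(K)}),\qquad
  r_K=\|z^{(K+1)}-z^{(K)}\| .
\]
A sweep requires one scalar equation of degree at most two per cell and time
step.

\subsection{Derivation of Error Measures}

Let $\tilde e_a$, with inlets $\tilde b_a$, be the exact solution of (M1) on
all pipes, coupled by~\eqref{eq:mix}, for the flows and the depot control
of~$y$. It exists and is unique. Indeed, on any part of a time step shorter
than $\min_am_a/\bar q$, the outlets are determined by the state at its
beginning, and they determine the inlets. With $e_a$ and $b_a$ taken from $y$,
the \emph{exact error measure} is
\begin{equation}\label{eq:nu}
  \nu(y)=\max_k\sum_{a\in\Ap}\|e_a(t_k)-\tilde e_a(t_k)\|_1
  +\sum_{a\notin\Ap}\|b_a-\tilde b_a\|_a+\omega(y),
\end{equation}
where
\[
  \omega(y)=\sum_{a\in\Ap}\max_k|q_a^k-q_a^{k-1}|
  +\rho\sum_{a\in\Ac}\int_0^1|P_a-\bar P_a|\,dt .
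\]
Thus $\nu(y)$ bounds the error of the computed state. It also bounds the
defect in the time-integrated momentum equation, solved for $q_a$. Moreover,
the exact solution meets the true demands and the heat balance of the depot up
to $\nu(y)/\rho$ in $L^1(0,1)$. We use integral norms because reversing flows
create discontinuities. Pointwise temperature bounds are guaranteed for the
discrete solution only.

For $K\ge0$, the model and discretization estimators of pipe $a$ are
\begin{align*}
  \etam_a&=\dist_a\bigl(E_a^1[z^{(K)}],E_a^{\ell_a}[z^{(K)}]\bigr),\\
  \etad_a&=\dist_a\bigl(E_a^{\ell_a}[z^{(K)}],E_a[z^{(K)}]\bigr)+\omega(y)/N .
\end{align*}
They involve closed-form solutions on single pipes, but not the exact network
solution. We neglect round-off and quadrature errors in their evaluation.

\begin{lemma}\label{lem:rel}
For every $K\ge0$,
\[
  \nu(y)\le4r_K+3\sum_{a\in\Ap}(\etam_a+\etad_a).
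\]
\end{lemma}

\begin{proof}
Put $z=z^{(K)}$. Let $\cG$ be either $\cF$ or the analogous map formed with
the exact solutions of (M1), and let $z^\circ$ be the nodal vector of the
corresponding network solution. We use $\Delta$ for the difference of the
quantities generated by $z$ and by $z^\circ$, and a subscript $t$ restricts
norms to $(0,t)$. For a grid time $t$, \eqref{eq:stab} gives
\[
  \sum_{a\in\Ap}\|\Delta e_a(t)\|_1+\sum_{a\in\Ap}\|\Delta o_a\|_{a,t}
  \le\sum_{a\in\Ap}\|\Delta b_a\|_{a,t}.
\]
From \eqref{eq:mix} and $z^\circ=\cG(z^\circ)$ we obtain
\[
  \sum_{a\in A}\|\Delta b_a\|_{a,t}=\|z-z^\circ\|_t
  \le\|z-\cG(z)\|+\sum_{a\in\Ap}\|\Delta o_a\|_{a,t}.
\]
The sum of the two inequalities is
\[
  \sum_{a\in\Ap}\|\Delta e_a(t)\|_1+\sum_{a\notin\Ap}\|\Delta b_a\|_{a,t}
  \le\|z-\cG(z)\| .
\]
Let $\eta=\sum_a\dist_a(E_a^1[z],E_a[z])$. The right-hand side equals $r_K$ in
the discrete case and is at most $r_K+\eta$ in the exact case. By the triangle
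inequality, the first term of~\eqref{eq:nu} is at most $2r_K+2\eta$, and the
second is at most $2r_K+\eta$. Finally,
$\eta+\omega(y)\le\sum_a(\etam_a+\etad_a)$.
\end{proof}

\section{Adaptive Algorithm}\label{sec:alg}

\begin{definition}
Let $\eps\in(0,1]$. A feasible point $y$ of \textup{(NLP)} is
\emph{$\eps$-feasible} if $\nu(y)\le\eps$.
\end{definition}

\subsection{Switching and Marking Strategies}

Put $\eps'=\eps/(8N)$. The candidates for refinement and for up-switching are
\[
  A^{\mathrm d}=\{a\in\Ap:\etad_a>\eps'\},\qquad
  A^{\mathrm m}=\{a\in\Ap:\etam_a>\eps'\}.
\]
Using bulk criteria as in~\cite{Doe,DMRS}, we mark sets
$\mathcal R\subseteq A^{\mathrm d}$ and $\mathcal U\subseteq A^{\mathrm m}$
with
\begin{equation}\label{eq:mark}
  \sum_{a\in\mathcal R}\etad_a\ge\Theta_{\mathcal R}
  \sum_{a\in A^{\mathrm d}}\etad_a,\qquad
  \sum_{a\in\mathcal U}\etam_a\ge\Theta_{\mathcal U}
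  \sum_{a\in A^{\mathrm m}}\etam_a .
\end{equation}
A refinement increases $i_a$ by one. An up-switch decreases $\ell_a$ by at
least one, which is possible because $\etam_a=0$ on level~1.

A coarsening decreases $i_a$ by one, and a down-switch increases a level
$\ell_a<3$ by one. Pipes may be proposed for these operations by any rule, for
example that of~\cite{DMRS}. Proposals are subject to the following budget,
where $\vartheta\in[0,1)$ is fixed.
\begin{itemize}
\item[(B)] On each pipe, the number of coarsenings so far never exceeds
$\vartheta$ times the number of refinements so far. The same holds for
down-switches and up-switches.
\end{itemize}

\subsection{Adaptive Algorithm}

\begin{algorithm}\label{alg}
The input consists of $\eps$, parameters
$\Theta_{\mathcal R},\Theta_{\mathcal U}\in(0,1]$, $\vartheta\in[0,1)$, an
integer $\mu\ge1$, and arbitrary initial levels and grid indices $i_a^0$.

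The routine \textsc{Solve} computes a feasible point $y$ of the current (NLP).
It finds the first $K$ with $r_K\le\eps/16$ and evaluates the estimators for
this $K$. If $\sum_a(\etam_a+\etad_a)\le\eps/4$, the algorithm stops and
returns $y$.
\begin{enumerate}
\item Call \textsc{Solve}.
\item Repeat $\mu$ times: mark according to~\eqref{eq:mark}, refine the pipes
in $\mathcal R$, switch up those in $\mathcal U$, and call \textsc{Solve}.
\item Coarsen and switch down subject to (B), call \textsc{Solve}, and go to
Step~(2).
\end{enumerate}
\end{algorithm}

We first bound the number of sweeps. A \emph{window} is a set of consecutive
time steps. The \emph{number of reversals} $R(y)$ is the least $R$ for which
the time steps can be split into $R+1$ windows such that no pipe flow takes
both a positive and a negative value in the same window. Clearly $R(y)<M$.

\begin{lemma}\label{lem:sweeps}
There are constants $C$, $\beta>1$, and $\gamma\in(0,1)$ such that every
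feasible point satisfies
\[
  r_K\le C\min\bigl\{K^{-2},\ \beta^{R(y)}\gamma^K\bigr\},\qquad K\ge1 .
\]
\end{lemma}

\begin{proof}
\emph{Reduction to a linear map.}
Let $\cP$ be the sweep for the scheme (D3) on the current grids, with zero
initial data, zero consumer and depot outlets, and the value zero where
$Q_u=0$. It is a nonnegative matrix, and an input affects only the same or
later time steps. By Lemma~\ref{lem:stab} and~\eqref{eq:mix},
\begin{equation}\label{eq:P}
  \cP\one\le\one,\qquad\|\cP z\|\le\|z\|,\qquad
  |\cF(z)-\cF(z')|\le\cP|z-z'| .
\end{equation}
Hence $\cF$ is nonexpansive and $r_K$ is nonincreasing. Since $\cF$ is
monotone, we also have $z^{(0)}\le z^{(1)}\le\dots\le z^*$. The norm is
additive on nonnegative vectors, so
\begin{equation}\label{eq:tail}
  \max\{r_K,Kr_{2K}\}\le\sum_{j\ge K}r_j\le\|z^*-z^{(K)}\|
  \le|I|\,\|\cP^K\one\| .
\end{equation}

Given a partition of the time steps into $J$ windows, write $\cP=\cQ+\cS$.
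Here $\cQ$ contains the entries whose input and output lie in the same window,
and $\cS$ those whose output lies in a later window. On each window, $\cQ\one$
is obtained by mixing the outlets of (D3), started from zero at the beginning
of the window, with inlet one.

Suppose that the flow in pipe $a$ does not take both signs in a window of
length $\tau$. Then this solution of (D3) is nonincreasing in flow direction,
as one sees by taking differences of neighboring equations. Its outlet is
therefore at most its mean value, and~\eqref{eq:stab} yields
\begin{equation}\label{eq:cross}
  o_a\le\bar q\,\tau/m_a .
\end{equation}
If the window is a single step with $q_a^k\ne0$, we also have
\begin{equation}\label{eq:cross1}
  o_a=(1+1/\kappa^k)^{-n_a}\le(1+n_a/\kappa^k)^{-1}\le(1+m_a/\bar q)^{-1}.
\end{equation}

\emph{The geometric bound.}
Let $\tau_0=\min_am_a/(2\bar q)$. Split each of the $R(y)+1$ windows in the
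definition of $R(y)$ into windows of $\max\{1,\lfloor\tau_0/\dt\rfloor\}$
steps, the last one possibly shorter. Then $J\le R(y)+1+2/\tau_0$. By
\eqref{eq:cross} and~\eqref{eq:cross1}, $\cQ\one\le\gamma_0\one$ with a
constant $\gamma_0\in(0,1)$. Put $\beta=2/(1-\gamma_0)$ and
$\gamma=\gamma_0+1/\beta<1$, and let $\psi$ be the vector that equals
$\beta^j$ on the $j$th window. Then $\cQ\psi\le\gamma_0\psi$ and
$\cS\psi\le\psi/\beta$. It follows that $\cP^K\one\le\gamma^K\psi$, and so
\begin{equation}\label{eq:geo}
  \|\cP^K\one\|\le C\beta^{R(y)}\gamma^K .
\end{equation}

\emph{The algebraic bound.}
By~\eqref{eq:tail}, it remains to show $\|\cP^K\one\|\le C/K$. Fix $c_0>0$
with $\beta^{c_0}\gamma<1$. If $M\le c_0K$, the claim follows
from~\eqref{eq:geo}. Otherwise, use windows of $\lceil2M/K\rceil$ steps, the
last one possibly shorter. Their lengths are at most $2/K+\dt\le C/K$, and
$J-1\le K/2$. If $q_a$ takes both signs in a window, then $|q_a|\le C/K$ there
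by~\eqref{eq:lip}. If it does not, then $o_a\le C/K$ by~\eqref{eq:cross}.
Consequently $\|\cQ\one\|\le C/K$.

Expand $(\cQ+\cS)^K$ into products of $K$ factors. A product with $J$ or more
factors $\cS$ vanishes. Every nonzero product thus has at least $K/2$ factors
$\cQ$. The sum $\sum_{j=0}^{K-1}\cP^j\cQ\,\cP^{K-1-j}$ contains each product
once for each of its factors $\cQ$, so it dominates $\frac K2\cP^K$ entrywise.
With~\eqref{eq:P} we conclude
\[
  \|\cP^K\one\|\le\frac2K\sum_{j=0}^{K-1}\|\cP^j\cQ\one\|
  \le2\|\cQ\one\|\le\frac CK .\qedhere
\]
\end{proof}

Next, we study a single pipe. For $\delta\in(0,1]$, divide the time steps into
\emph{$\delta$-windows} of $\lceil\delta/\dt\rceil$ steps, the last one
possibly shorter. There are at most $2/\delta$ of them, and
by~\eqref{eq:lip} each flow varies by at most $C\delta$ in each. We call a
$\delta$-window \emph{regular} for pipe $a$ if $q_a$ has a constant nonzero
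sign in it, and \emph{slow} otherwise. In a slow window, $|q_a|\le C\delta$.

\begin{lemma}\label{lem:pipe}
Let the inlet $b$ of pipe $a$ be a step function with values in $I$. Suppose
that its variations inside the regular $\delta$-windows sum to at most $B$,
where $B\ge1/\delta$. Let $e$ be the discrete solution, $o$ its outlet, and
$e^{\mathrm{ex}}$ the exact solution on the same model level.
\begin{enumerate}
\item There is a step function $o'$ with values in $I$ such that
$\TV(o')\le CB$ and $\|o-o'\|_a\le C\delta$.
\item We have
$\dist_a(e,e^{\mathrm{ex}})\le C\delta+CB\,\delta^{-1}2^{-i_a/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the indices $a$ and $\ell$ and the argument $q$ of $f$, and we put
$h=\Delta x$.

\emph{Modification of the inlet.}
Proceeding forward in time, we change the inlet in every step $k$ of a slow
window with $q^k\ne0$. The new value $b^k\in I$ solves
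$b^k-\dt f(b^k)=e_j^{k-1}$, where $j\in\{1,n\}$ is the upstream cell. Then
$e_j^k=b^k$. The modification has size at most $C\delta$ in $\|\cdot\|_a$.
By~\eqref{eq:stab}, it suffices to prove both claims for the modified inlet.

\emph{Bounds on the variation.}
Put $d_j^k=e_j^k-e_{j-1}^k$ and $W^k=\sum_{j=2}^n|d_j^k|$, so that $W^0\le C$.
We consider steps with $q^k\ge0$, the others being symmetric. As $f$ is
nonincreasing, differences of~\eqref{eq:D} give
\begin{equation}\label{eq:dj}
  (1+\kappa^k)|d_j^k|\le|d_j^{k-1}|+\kappa^k|d_{j-1}^k|,\qquad 2\le j\le n .
\end{equation}
In a slow window, $\kappa^kd_1^k=0$ and hence $W^k\le W^{k-1}$.

Now let the steps $k_0+1,\dots,k_1$ form a regular window, and let $B'$ be the
variation of $b$ in it. Set $e_0^{k_0}=b^{k_0+1}$. The equation of the first
cell gives
\[
  (1+\kappa^k)|d_1^k|\le|d_1^{k-1}|+|e_0^k-e_0^{k-1}|+C\dt .
\]
We add~\eqref{eq:dj} for $2\le j\le l$, sum over time, and use
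$|d_1^{k_0}|\le|I|$. For $1\le l\le n$ and $k_0<k'\le k_1$, this yields
\begin{equation}\label{eq:tv}
  \sum_{j=1}^l|d_j^{k'}|+\sum_{k=k_0+1}^{k'}\kappa^k|d_l^k|
  \le W^{k_0}+B'+C .
\end{equation}
The scheme also gives $|e_l^k-e_l^{k-1}|\le\kappa^k|d_l^k|+C\dt$. Taking
$l=n$, we see that the variation of $o$ in the window is at most
$W^{k_0}-W^{k_1}+B'+C$. Summation over the windows shows that $W^k\le CB$ for
all $k$ and that the variations of $o$ in the regular windows sum to at most
$CB$. Claim~(1) follows with $o'=o$ on regular windows and $o'=e^-$ on slow
ones, since the jumps between windows contribute at most $C/\delta$.
Moreover, for each regular window and each cell~$l$,
\begin{equation}\label{eq:tvt}
  \sum_{k=k_0+1}^{k_1}\bigl(\kappa^k|d_l^k|+|e_l^k-e_l^{k-1}|\bigr)\le CB .
\end{equation}

\emph{An approximate solution on one window.}
Put $\sigma=m\,2^{-i/2}\in[h,m]$. By~\eqref{eq:dt}, $h+\dt\le C\sigma^2$. Fix
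a window of length $\tau$. If it is regular, assume $q>0$ and give all cells
$j\le0$ the value $e_0^k$. If it is slow, give all cells $j\le0$ and $j>n$ the
value $e^-$. On step $k$ and cell $j$, let $\bar e=e_j^k$, and let $\hat e$
interpolate linearly in time between $e_j^{k-1}$ and $e_j^k$. Both functions
have spatial variation at most $CB$. With the upwind difference quotient
$\partial_h$, define $s$ by
\begin{equation}\label{eq:ext}
  \partial_t\hat e+q\,\partial_h\bar e=f(\bar e)+s,\qquad-\sigma<x<m .
\end{equation}
In a regular window, $s=0$ for $x>0$ and
$s=(e_0^k-e_0^{k-1})/\dt-f(\bar e)$ for $x<0$. In a slow window,
$|s|\le C+C\delta/h$ on the cells $0$, $1$, and $n$. On the other cells we
then have $|s|\le C$ for $x<0$ and $s=0$ for $x>0$. Integrating over the
window and $(-\sigma,m)$, we get in both cases
\[
  \iint|s|\le C\sigma B+C\delta\tau,\qquad
  \iint|\hat e-\bar e|\le\dt\iint|\partial_t\hat e|\le CB\dt ,
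\]
where the last step uses~\eqref{eq:ext}.

Let $\cA w(x)=\sigma^{-1}\int_{x-\sigma}^xw$ and $\phi=\cA\hat e$. The
function $\phi$ is Lipschitz for $0\le x\le m$ and has values in $I$. Its
residual is
\[
  \partial_t\phi+q\,\partial_x\phi-f(\phi)
  =q\,\partial_x\cA(\hat e-\bar e)+q(\partial_x-\partial_h)\cA\bar e
  +\bigl(\cA f(\bar e)-f(\phi)\bigr)+\cA s .
\]
We have $\partial_x\cA w=(w-w(\cdot-\sigma))/\sigma$, and therefore
$\|(\partial_x-\partial_h)\cA w\|_1\le2h\TV(w)/\sigma$. We also have
$\|\cA w-w\|_1\le\sigma\TV(w)$, and $f$ is Lipschitz. Hence the first three
terms have space-time $L^1$ norms at most $CB\dt/\sigma$, $CBh/\sigma$, and
$CB(\sigma+\dt)$, respectively. The norm of the residual is thus at most
$C\sigma B+C\delta\tau$.

\emph{Comparison.}
At grid times, $\|\phi-e\|_1\le C\sigma B$. We next compare the inlet and
outlet of $\phi$ with $b$ and $o$, integrating over the window with weight
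$|q|$. In a slow window, both differences are at most $C\delta\tau$. In a
regular window, $\phi(\cdot,0)$ interpolates the values $e_0^k$, so the inlet
difference is at most $CB\dt$. The outlet $\phi(\cdot,m)$ is a fixed convex
combination of the cell values $\hat e_l$ with $(n-l)h<\sigma$. For these
cells, \eqref{eq:tvt} gives
\[
  \int q\,|\hat e_l-o|\,dt
  \le\bar q\,\dt\sum_k|e_l^k-e_l^{k-1}|
  +h\sum_{j=l+1}^n\sum_k\kappa^k|d_j^k|\le C\sigma B .
\]
Now apply Lemma~\ref{lem:stab}(3) to $e^{\mathrm{ex}}$ and $\phi$. If the
window starts at $t_{k_0}$, then every grid time $t$ in it satisfies
\[
  \|(e-e^{\mathrm{ex}})(t)\|_1+\int_{t_{k_0}}^t|q||o-o^{\mathrm{ex}}|
  \le\|(e-e^{\mathrm{ex}})(t_{k_0})\|_1+C\sigma B+C\delta\tau .
\]
The error at time zero is at most $Ch$. There are at most $2/\delta$ windows,
and their lengths sum to one. This proves claim~(2).
\end{proof}

We can now show that refining a pipe makes its discretization estimator small,
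however coarse the other pipes are and however the NLP solution changes.

\begin{lemma}\label{lem:decay}
There is a constant $C_1>1$ such that
\[
  \etad_a\le C_1^{K+1}\,2^{-i_a/6}
\]
for all levels and grids, every feasible point, every $K\ge0$, and every
$a\in\Ap$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1]$. We construct nodal vectors $w^{(K)}$ of step functions
with values in $I$ such that
\begin{equation}\label{eq:approx}
  B_K:=\frac1\delta+\sum_{u\in V}\TV\bigl(w_u^{(K)}\bigr)\le\frac{C^K}\delta,
  \qquad\|z^{(K)}-w^{(K)}\|\le CK\delta .
\end{equation}
Start with $w^{(0)}=z^{(0)}$. Given $w^{(K)}$, apply Lemma~\ref{lem:pipe}(1)
to every pipe, with the inlet induced by $w^{(K)}$ and with $B=B_K$. This is
allowed because the upstream node is fixed in a regular window. We obtain
outlets $o_a'$ with $\TV(o_a')\le CB_K$. For consumers and the depot, let
$o_a'=o_a$, which satisfies the same bound by~\eqref{eq:depot}.

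Consider a node $u$ and a $\delta$-window. For an incident arc $a$, let
$\varphi_a\in\{q_a^+,q_a^-\}$ be its flow into $u$, so that
$Q_u=\sum_a\varphi_a$. Let $\varphi_a^\circ$ and $Q_u^\circ$ be the values in
the first step of the window. If $Q_u^\circ>0$, put
$w_u^{(K+1)}=\sum_a\varphi_a^\circ o_a'/Q_u^\circ$ on the window, and observe
that
\[
  \sum_a\bigl|\varphi_a-Q_u\varphi_a^\circ/Q_u^\circ\bigr|
  \le\sum_a|\varphi_a-\varphi_a^\circ|+|Q_u-Q_u^\circ|\le C\delta .
\]
If $Q_u^\circ=0$, then $Q_u\le C\delta$ on the window, and we put
$w_u^{(K+1)}=e^-$. Altogether, $\|w^{(K+1)}-\cF(w^{(K)})\|\le C\delta$. The
weights are constant on each of at most $2/\delta$ windows, so
$B_{K+1}\le CB_K$. Since $\cF$ is nonexpansive, \eqref{eq:approx} follows by
induction.

Lemma~\ref{lem:pipe}(2), \eqref{eq:stab}, and \eqref{eq:approx} now give
\[
  \dist_a\bigl(E_a^{\ell_a}[z^{(K)}],E_a[z^{(K)}]\bigr)
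  \le C(K+1)\delta+C^{K+1}\delta^{-2}2^{-i_a/2}.
\]
Choose $\delta=2^{-i_a/6}$. Finally, $\omega(y)\le C\dt\le C2^{-i_a}$ by
\eqref{eq:lip}, Assumption~\ref{ass:data}(2), and~\eqref{eq:dt}.
\end{proof}

The preceding lemmas combine to give our main result.

\begin{theorem}[Finite termination]\label{thm:main}
Let Assumption~\ref{ass:data} hold and suppose that each call of
\textsc{Solve} finds a feasible point. Let $R\in\mathbb N_0\cup\{\infty\}$
bound the numbers of reversals of these points, and put
\[
  i^*=\Bigl\lceil C_*\min\bigl\{\eps^{-1/2},\,R+\ln(2/\eps)\bigr\}\Bigr\rceil,
\]
where $C_*$ is a sufficiently large constant that depends only on the data.
Then, for all parameters and all initial levels and grids,
Algorithm~\ref{alg} returns an $\eps$-feasible point after at most
\[
  1+\frac{2N(i^*+3)}{1-\vartheta}
\]
calls of \textsc{Solve}. Throughout, $i_a\le\max\{i_a^0,i^*\}$ for all pipes.
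\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rel}, a returned point satisfies
$\nu(y)\le\eps/4+3\eps/4=\eps$. By Lemma~\ref{lem:sweeps}, every call selects
an index $K\le C\min\{\eps^{-1/2},R+\ln(2/\eps)\}$. Since also
$\ln(2/\eps)\le C\eps^{-1/2}$, Lemma~\ref{lem:decay} shows that, for large
$C_*$,
\begin{equation}\label{eq:key}
  i_a\ge i^*\quad\Longrightarrow\quad\etad_a\le\eps'
\end{equation}
in every call. Hence a pipe is refined only while $i_a<i^*$, which proves the
last claim.

After $r$ refinements of a pipe, (B) gives $i_a\ge(1-\vartheta)r$. The pipe is
therefore refined at most $1+i^*/(1-\vartheta)$ times. After $r$ up-switches,
(B) gives $1\le\ell_a\le3-(1-\vartheta)r$, so there are at most
$2/(1-\vartheta)$ up-switches.

If the stopping test fails, one of the $2N$ estimators exceeds
$\eps'=\eps/(8N)$. By~\eqref{eq:mark}, each repetition in Step~(2) then
refines or switches up at least one pipe. Thus Step~(2) makes at most
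$N(i^*+3)/(1-\vartheta)$ calls in total. Step~(3) makes no more calls than
Step~(2).
\end{proof}

The algorithm needs neither $C_*$ nor $R$. If $R$ is bounded, the size of all
NLPs is polynomial in $1/\eps$, with an exponent that depends on the data. If
the solver delivers local optima, then the output is a local optimum of the
last NLP, as in~\cite{DMRS}. We also obtain an a priori bound that is uniform
over the feasible set.

\begin{corollary}\label{cor:rate}
If $\ell_a=1$ and $i_a\ge i\ge1$ for all pipes, then every feasible point
satisfies $\nu(y)\le C/i^2$.
\end{corollary}

\begin{proof}
Lemmas~\ref{lem:rel}, \ref{lem:sweeps}, and~\ref{lem:decay} give
$\nu(y)\le CK^{-2}+3NC_1^{K+1}2^{-i/6}$ for all $K\ge1$. Take
$K=\lceil ci\rceil$, where $C_1^c=2^{1/12}$.
\end{proof}

\subsection{The Stationary Regime}

For the stationary problem of~\cite{DMRS}, no sweeps are needed and pointwise
errors can be controlled. Let $\nu_a$, $\nu_a^{\mathrm m}$, and
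$\nu_a^{\mathrm d}$ be the exact error measures
of~\cite[Section~3.2]{DMRS}. They compare, respectively, the exact solution on
level~1 with the discrete solution, the exact solutions on levels~1 and
$\ell_a$, and the exact solution on level $\ell_a$ with the discrete solution.
All solutions start from the computed inlet value, and the maximum difference
is taken over the points of the initial grid downstream of the inlet. If
$q_a=0$, either end serves as the inlet. On level~3 the energy is constant
along the pipe.

We run Algorithm~\ref{alg} with $\nu_a^{\mathrm m}$ and $\nu_a^{\mathrm d}$ as
estimators and with $\eps'=\eps/2$, and we stop when there are no candidates.

\begin{theorem}\label{thm:stat}
Let $k_W>0$, let all energies be restricted to $I$, and suppose that a
feasible point is found for each stationary NLP. Use either
\begin{enumerate}
\item the stationary upwind scheme, with no lower bound on the flows, or
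\item the midpoint rule of~\cite{DMRS}, with $|q_a|\ge q_{\min}>0$ on all
pipes.
\end{enumerate}
Then the algorithm stops after at most $CN\ln(2/\eps)/(1-\vartheta)$ solves,
and its output satisfies $\nu_a\le\eps$ on every pipe. Here $C$ may also
depend on the initial grids and on $q_{\min}$.
\end{theorem}

\begin{proof}
We have $\nu_a\le\nu_a^{\mathrm m}+\nu_a^{\mathrm d}$. It suffices to show
$\nu_a^{\mathrm d}\le C2^{-i_a/2}$ for all feasible points, because then
\eqref{eq:key} holds with $i^*\le C\ln(2/\eps)$ and the counting argument
above applies. Level~3 has no discretization error. On the other levels,
$f=f_a^\ell(\cdot,q_a)$ satisfies $f'\le-c$ on $I$ and has a unique zero
$e_\infty\in I$. If $q_a=0$, the exact and the upwind solution both equal
$e_\infty$. Otherwise, the schemes are the implicit Euler and the midpoint
method with step $s=\Delta x_a/|q_a|$ for $e'=f(e)$. Let $\epsilon_j$ be the
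error after $j$ steps.

In case~(1), $(1+cs)|\epsilon_j|\le|\epsilon_{j-1}|+Cs^2$, and hence
$|\epsilon_j|\le Cs$. In addition, the exact and the discrete value both lie
within $|I|/(1+cjs)$ of $e_\infty$. Thus
$|\epsilon_j|\le C\min\{s,1/(js)\}\le Cj^{-1/2}$, and $j\ge2^{i_a-i_a^0}$ at
the evaluation points. In case~(2), the mean value theorem gives
$(1+\alpha_j)\epsilon_j=(1-\alpha_j)\epsilon_{j-1}+O(s^3)$ with
$\alpha_j\ge0$. Thus $|\epsilon_j|\le Cn_as^3\le C4^{-i_a}$.
\end{proof}

\section{Are Exponentially Fine Grids Necessary?}\label{sec:lower}

Theorem~\ref{thm:main} permits grids with $\exp(C\eps^{-1/2})$ cells. The next
theorem shows that no marking strategy, estimator, or NLP solver can avoid
this in the worst case.

\begin{theorem}\label{thm:lower}
There is a network with six frictionless pipes, three consumers, and fixed
bounds and initial data that has the following property. For every
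sufficiently small $\eps$ there are demands, with Lipschitz constant
independent of $\eps$, such that \textup{(NLP)} is feasible for all levels and
grids, every feasible point has $R(y)\le C\eps^{-1/2}$, and an
$\eps$-feasible point exists only if $\max_ai_a\ge c\,\eps^{-1/2}$.
\end{theorem}

\begin{proof}
\emph{The network.}
The depot leads from node $v$ to node $v'$. For $j=1,2,3$, a consumer leads
from $v'$ to $u_j$, pipe $j$ leads from a junction $u_0$ to $u_j$, and pipe
$j+3$ leads from $u_j$ to $v$. All pipes are identical and horizontal, with
$m_a=1$ and $\lambda_a=0$. Any fixed $k_W\ge0$ is allowed. Initially, $q_j=0$
and $q_{j+3}=1$. Pipe~2 is filled with hot water of energy $e^+$, and the
other pipes with cold water of energy $\ebf<e^+$. We fix $\ed=e^+$ by bounds.

\emph{The demands.}
Let $Z$ be a power of two. Divide $[0,1]$ into $Z$ cycles, each consisting of
four phases of length $\tau=1/(4Z)$. On each phase, let $\Lambda$ be the hat
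function with slopes $\pm1$ that vanishes at both ends. Its integral over the
phase is $w=\tau^2/4$. In the four phases of a cycle, let
$\zeta(t)\in\mathbb R^3$ be $\Lambda(t)$ times
\[
  (0,0,0),\qquad(-1,\tfrac12,\tfrac12),\qquad
  (\tfrac12,-\tfrac12,0),\qquad(\tfrac12,0,-\tfrac12),
\]
respectively. In the very first phase, we use $(\frac12,-\frac12,0)$ instead
of zero. The demands are $P_j=(1-2\zeta_j)(e^+-\ebf)/\rho$. They are positive
and uniformly Lipschitz.

Let $\bar\zeta$ be the step function of averages of $\zeta$.
By~\eqref{eq:cons}, the consumer flows are $1-2\bar\zeta_j$, so
$q_{j+3}=q_j+1-2\bar\zeta_j$. Adding the discretized momentum equations of
pipes $j$ and $j+3$ shows that $q_j+q_{j+3}$ does not depend on $j$. Since
$q_1+q_2+q_3=0=\sum_j\bar\zeta_j$, every feasible point has
\[
  q_j=\bar\zeta_j,\qquad q_{j+3}=1-\bar\zeta_j,\qquad j=1,2,3 .
\]
In particular, $R(y)\le4Z$. Conversely, these flows require pressure
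differences that are bounded independently of $Z$ and of the grids. In each
step the pipes carry no directed cycle of flow, so the discrete energies can
be computed in flow order, and they lie in $I$. The depot has to supply a
bounded nonnegative heat. Hence (NLP) is always feasible if the remaining
bounds are fixed wide enough and $p_v$ is fixed large enough.

\emph{Coarse time steps.}
If $\dt>\tau$, each phase lies within one time step. On a phase, $\Lambda$ has
$L^1$ distance at least $\tau^2/8$ from every constant. The second phases
alone therefore give $\nu(y)\ge\omega(y)\ge cZ\tau^2=c/(16Z)$.

\emph{Fine time steps.}
If $\dt\le\tau$, each phase is a union of time steps. The masses moved in a
phase, and the ratios of the three flows, are then those of $\zeta$. At most
one pipe feeds $u_0$ at any time, so nothing is blended there. We follow the
exact solution on the segment $(0,w)$ of pipe~1, and we let $\chi$ be the
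indicator function of the hot water in it. After the first phase, $\chi$ is
one on $(0,w/2)$ and zero on $(w/2,w)$.

The second phase of a cycle moves this segment into pipes~2 and~3. Each of
them then holds the pattern $\chi(w-2x)$ on $(0,w/2)$. The third and fourth
phases return the two copies one after the other. A cycle thus replaces
$\chi(x)$ by $\chi(2x\bmod w)$. At time $1$, the segment consists of $2^Z$
periods, each half hot and half cold. The energies of the two kinds of water
solve the same differential equation, because the pipes are identical and
$f_a^1$ does not depend on the flow. By Gronwall's inequality, they still
differ by at least a constant $c_1>0$.

Suppose that $i_1<Z$. Then at least $2^{Z-1}$ periods contain no cell boundary
in their interior. On each of them the discrete solution is constant, and its
$L^1$ error is at least $c_1w2^{-Z-1}$. Hence
$\nu(y)\ge c_1w/4=c_1/(256Z^2)$.

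In both cases, $i_1<Z$ implies $\nu(y)\ge c_2Z^{-2}$ with a constant $c_2>0$.
It remains to choose $Z$ as the largest power of two with $c_2Z^{-2}>\eps$.
\end{proof}

The constant $C_*$ in Theorem~\ref{thm:main} is the same for all these
demands, and one iteration raises a grid index by at most one. For fixed
initial grids, the worst-case number of iterations on this network is
therefore $\Theta(\eps^{-1/2})$, and it is also of order $R$. The proof shows
as well that the rate $i^{-2}$ in Corollary~\ref{cor:rate} cannot be improved.

\section{Conclusion}\label{sec:concl}

We extended the finite termination theorem of~\cite{DMRS} to instationary
district heating networks with stagnating and reversing flows. For data and
supply temperatures of bounded variation, our variant of the adaptive method
certifies the true error in integral norms and requires only feasible points
from the NLP solver. Its iteration bound has the optimal order in the
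tolerance. Exponentially fine grids are needed only when the flows reverse
often.

Several questions remain. We have not optimized the dependence of the
constants on the network or the exponent of the grid size for a bounded number
of reversals, and we have not tested the method numerically. As
in~\cite{DMRS}, the guarantee concerns feasibility. A bound on the distance to
an optimal control of the continuous problem would need further arguments.

\end{document}
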